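\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mU}{\mathsf{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A short proof of a linear QTT rank bound\\
for translation-invariant integral operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Corona, Rahimian and Zorin that a
translation-invariant, FMM-compressible matrix on a regular grid in $D$
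dimensions has Quantized Tensor Train (QTT) ranks bounded independently of its
size $N$. Once repeated rows and columns are removed, each unfolding matrix is
itself a block of the kernel, and all but $5^D$ of its sources are far from its
targets.

Suppose that every finite set of lattice points interacts with the points at
least its diameter away with $\eps$-rank at most $k$, where distances are in the
maximum norm and errors are entrywise. Then every unfolding has $\eps$-rank at
most $\min(k+5^D,\,2^Dk+3^D)$. The storage estimate improves from
$O(k^4\log N)$ to $O(k^2\log N)$.

The originally stated bound $k^2+2D-1$ follows for $k\ge3,6,11$ in dimensions
$D=1,2,3$, respectively. Some restriction is necessary: we show that this bound
is false for $k=1$ in every dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider an integral equation
\begin{equation}
  a\sigma(x)+\int_\Omega K(x-y)\,\sigma(y)\,dy=g(x),\qquad x\in\Omega,
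  \tag{IE}
\end{equation}
on a cube $\Omega\subset\mathbb{R}^D$. Sampling it at the $N$ points of a regular
grid, with equal quadrature weights, leads to a dense system
\begin{equation}
  \mA\sigma=\mathsf{g},\qquad \mA(x,y)=f(x-y), \tag{LS}
\end{equation}
where $f$ absorbs the weights and the diagonal term.

Two kinds of low rank structure can be used to compress $\mA$. The Fast
Multipole Method (FMM)~\cite{GR} approximates the interaction of a box with its
far field by a matrix of small rank $k$. The QTT format~\cite{Kh,Os} reshapes
$\mA$ into a tensor with one index per tree level, and its cost is governed by
the largest rank $r$ of the unfoldings of that tensor. The main theorem of
Corona, Rahimian and Zorin~\cite[Section~3.2]{CRZ} says that the first structure
implies the second. It is stated as
\begin{equation}
  r\le k^2+2D-1, \label{eq:original}
\end{equation}
with the consequence that $O(k^4\log N)$ numbers suffice to store $\mA$.

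\subsection{Contributions and outline}

After fixing notation in Section~\ref{sec:background}, we establish the
following, under the conventions of Section~\ref{ssc:scope}.
\begin{itemize}
\item \textbf{A direct argument.} We recognize each unfolding as one block of
  the kernel and apply the compressibility assumption to that block once. No
  skeletons, interpolation matrices or Kronecker products are needed, and the
  accuracy $\eps$ of the unfoldings is that of the assumption. The whole proof
  consists of Lemma~\ref{lem:block} and Theorem~\ref{thm:main}.
\item \textbf{Linear dependence on $k$.} The argument gives $r\le k+5^D$, and a
  variation gives $r\le 2^Dk+3^D$. The remark following the theorem
  in~\cite{CRZ} argues for linear dependence when $D=1$ and suggests it, on
  experimental grounds, for $D>1$. Our bounds confirm this in every dimension.
  They imply \eqref{eq:original} for $k\ge3,6,11$ when $D=1,2,3$, and they give
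  storage $O(k^2\log N)$ for every $k\ge1$.
\item \textbf{A correction.} In Section~\ref{sec:examples} we exhibit, for each
  $D$, a radial kernel with $k=1$ and $r\ge3^D$. Hence \eqref{eq:original} is
  false as a statement about all $k$.
\end{itemize}

\subsection{Scope and limitations}\label{ssc:scope}

We work with regular grids and uniform trees. Two points that are left implicit
in~\cite{CRZ} must be fixed to obtain a precise statement.

The first is the norm in the definition of $\eps$-rank. We measure errors
entrywise, and treat the Frobenius norm in Remark~\ref{rem:frob}.

The second is the meaning of well-separated \emph{sets}. In~\cite{CRZ}, two boxes
are well separated when their distance is at least the larger diameter. The
proof there, however, applies the rank bound to a model box and its entire far
field, and counts $3^D$ neighbors per box. Accordingly, we compare the distance
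with the diameter of the target set only, in the maximum norm.
\ref{apx:twosided} shows that if the distance must dominate both diameters, then
no bound on $r$ in terms of $k$ and $D$ is possible.
Proposition~\ref{prop:variants} covers the case in which only tree boxes are
assumed compressible, and the case in which only sub-blocks of the finite matrix
$\mA$ are.

Since \eqref{eq:original} is false for the smallest values of $k$, we prove it
only above a threshold. For $D\le3$ its status is as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
$D$ & false & not decided here & proved\\
\hline
1 & $k=1$ & $k=2$ & $k\ge3$\\
2 & $1\le k\le2$ & $3\le k\le5$ & $k\ge6$\\
3 & $1\le k\le4$ & $5\le k\le10$ & $k\ge11$\\
\hline
\end{tabular}
\end{center}
The linear bounds and the storage estimate hold in all three ranges.

\subsection{Related work}

\subsubsection{Ranks of integral operators}
The proof in~\cite{CRZ} divides the columns of an unfolding into near and far
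interactions, and we keep this idea. It then computes interpolative
decompositions on the target and source sides. Their Kronecker product spans the
far columns, which accounts for the term $k^2$. The term $2D-1$ comes from an
appeal to symmetries among the $3^D$ near blocks. That step fails, because a
block and its reflection are in general linearly independent. With the count
repaired, that argument leads to $k^2+3^D$, at an accuracy that is not tracked.
Our bound $2^Dk+3^D$ is no larger once $k\ge2^D$.

\subsubsection{Toeplitz structure in tensor formats}
The algebraic fact that we use is not new. Vysotsky and
Rakhuba~\cite[Theorem~3.1]{VR} observe that the entries of an unfolded circulant
depend only on two index differences. They deduce an exact rank bound in one
dimension when the translates of the generating function span a
finite-dimensional space. This is the closest precedent for
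Lemma~\ref{lem:block}. Matveev and Smirnov~\cite{MS} bound the QTT ranks of
vectors by viewing their unfoldings as submatrices of a Hankel matrix. Kazeev,
Khoromskij and Tyrtyshnikov~\cite{KKT} and Hackbusch~\cite{Ha} control the ranks
of Toeplitz matrices and convolutions through those of the generating vectors,
losing a factor of two to a carry digit. The factor $2^D$ in
Proposition~\ref{prop:variants}(i) has the same origin. Entrywise ranks of
unfoldings are studied by Lindsey~\cite{Li} under smoothness assumptions.

The step added here is to read the two index differences as a target and a
source, so that the FMM assumption applies to the unfolding itself.

\section{Background: tensorization and QTT ranks}\label{sec:background}

\subsection{Nomenclature}

We identify the grid with $G=\{0,\dots,n-1\}^D$, so that $N=n^D$. The function
$f\colon\Z^D\to\mathbb{C}$ is arbitrary. For finite $S,T\subset\Z^D$ we write
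\[
  \mA_{S,T}=\bigl(f(x-y)\bigr)_{x\in S,\;y\in T},
\]
and $\mA=\mA_{G,G}$. Translating $S$ and $T$ by the same vector leaves
$\mA_{S,T}$ unchanged. The maximum norm on $\Z^D$ is denoted by $\|\cdot\|$, and
$\dist$ and $\diam$ refer to it. The Euclidean norm is $|\cdot|$.

\begin{definition}
The \emph{$\eps$-rank} of a matrix $\mathsf{X}$, written $\rank_\eps\mathsf{X}$,
is the least rank of a matrix whose entries all differ from those of
$\mathsf{X}$ by at most $\eps$.
\end{definition}

Deleting or repeating rows or columns cannot increase the $\eps$-rank, since the
same can be done to the approximating matrix. For the same reason, when matrices
are stacked or placed side by side, the $\eps$-rank of the result is at most the
sum of their $\eps$-ranks.

\subsection{Unfolding matrices}

Let $n=m_12^{d-1}$, where $m_1$ is the side of a leaf box and $d\ge2$. Each
$x\in G$ has a unique expansion
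\[
  x=x_1+m_1(x_2+2x_3+\dots+2^{d-2}x_d),\qquad
  x_1\in\{0,\dots,m_1-1\}^D,\quad x_2,\dots,x_d\in\{0,1\}^D.
\]
The tensorization $\mathcal{A}$ of $\mA$ on the product tree has the pair
$(x_\ell,y_\ell)$ as its $\ell$th index. For $1\le\ell<d$, its $\ell$th
\emph{unfolding} $\mU_\ell$ has the first $\ell$ indices as rows and the others
as columns.

In geometric terms, put $m=m_12^{\ell-1}\le n/2$ and
\[
  B=\{0,\dots,m-1\}^D,\qquad P=G\cap m\Z^D.
\]
The tree boxes of side $m$ are the sets $B+p$ with $p\in P$, and
\begin{equation}
  \mU_\ell\bigl((u,v),(p,q)\bigr)=\mA(u+p,\,v+q),\qquad u,v\in B,\quad p,q\in P.
  \label{eq:unfolding}
\end{equation}
As in~\cite{CRZ}, the QTT ranks at accuracy $\eps$ are the $\eps$-ranks of the
unfoldings, and we set $r=\max_\ell\rank_\eps\mU_\ell$.

\subsection{Tensor train approximation}

We need one standard result, and only for the storage estimate.

\begin{theorem}[Oseledets and Tyrtyshnikov {\cite[Theorem~2.2]{OT}}]\label{thm:ttsvd}
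If each unfolding of a $d$-dimensional tensor is within $\delta$, in the
Frobenius norm, of a matrix of rank at most $R$, then the tensor is within
$\sqrt{d-1}\,\delta$, in the same norm, of a tensor train with ranks at most $R$.
\end{theorem}

\section{QTT ranks of translation-invariant operators}\label{sec:ranks}

\subsection{The unfolding as a block of the kernel}

Fix a level $\ell$ and form the difference sets
\[
  W=B-B=\{1-m,\dots,m-1\}^D,\qquad \Lambda=P-P\subset m\Z^D.
\]
We regard $W$ as a box of targets and $\Lambda$ as a coarse lattice of sources.

\begin{lemma}\label{lem:block}
The unfolding $\mU_\ell$ is obtained from $\mH=\mA_{W,\Lambda}$ by repeating rows
and columns. In particular, $\rank_\eps\mU_\ell=\rank_\eps\mH$.
\end{lemma}

\begin{proof}
By \eqref{eq:unfolding},
$\mU_\ell\bigl((u,v),(p,q)\bigr)=f\bigl((u-v)-(q-p)\bigr)=\mH(u-v,\,q-p)$.
\end{proof}

\subsection{FMM-compressible kernels}

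\begin{definition}\label{def:fmm}
The matrix $\mA$ is \emph{FMM-compressible} with rank $k\ge1$ at accuracy $\eps$
if $\rank_\eps\mA_{S,T}\le k$ for all finite $S,T\subset\Z^D$ with
\begin{equation}
  \dist(S,T)\ge\diam S. \label{eq:sep}
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
If $\mA$ is FMM-compressible with rank $k$ at accuracy $\eps$, then
\[
  r\le k+5^D.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:block}, it suffices to bound the $\eps$-rank of
$\mH=\mA_{W,\Lambda}$. The sources $s\in\Lambda$ with $\|s\|\ge3m$ are at
distance more than $2m$ from $W$, and $\diam W<2m$. Their columns therefore form
a matrix of $\eps$-rank at most $k$. Every other source lies in
$\{0,\pm m,\pm2m\}^D$, so at most $5^D$ columns remain.
\end{proof}

\subsection{Weaker compressibility assumptions}

The \emph{far field} of a box of side $m$ is the set of points of $\Z^D$ outside
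its $3^D$ translates by $\{0,\pm m\}^D$. A box and any finite part of its far
field satisfy \eqref{eq:sep}. Thus Definition~\ref{def:fmm} implies both of the
hypotheses below. The first is the one that the proof in~\cite{CRZ} invokes for
its model target box.

\begin{proposition}\label{prop:variants}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rank_\eps\mA_{S,T}\le k$ whenever $S$ is a tree box and $T$ is a
  finite subset of its far field, then $r\le2^Dk+3^D$.
\item[(ii)] If $\rank_\eps\mA_{S,T}\le k$ whenever $S,T\subset G$ satisfy
  \eqref{eq:sep}, then $r\le2^Dk+5^D$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we cut the far part of $\mH$ into $2^D$ pieces of $\eps$-rank at
most $k$.

(i) Cover $W$ by the $2^D$ translates of $B$ whose sides are $\{0,\dots,m-1\}$
or $\{1-m,\dots,0\}$. A source with $\|s\|\ge2m$ is in the far field of each of
them. By translation invariance, the columns of these sources have $\eps$-rank
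at most $2^Dk$. At most $3^D$ columns remain.

(ii) Sort the sources with $\|s\|\ge3m$ into $2^D$ classes, according to which
coordinates $s_i$ are negative. For a given class $T$, set $t_i=n-m$ in the
negative coordinates and $t_i=m-1$ in the others. Since $2m\le n$ and
$|s_i|\le n-m$, both $W+t$ and $T+t$ lie in $G$. They satisfy \eqref{eq:sep}, as
in the proof of Theorem~\ref{thm:main}, so $\rank_\eps\mA_{W,T}\le k$. At most
$5^D$ columns remain.
\end{proof}

\subsection{The quadratic bound and the storage estimate}

\begin{corollary}\label{cor:original}
Let $k\ge1$, and assume Definition~\ref{def:fmm}, or only the hypothesis of
Proposition~\ref{prop:variants}(i).
\begin{enumerate}
\item[(i)] If $k(k-2^D)\ge3^D-2D+1$, then $r\le k^2+2D-1$. For $D=1,2,3$ the
  condition reads $k\ge3,6,11$.
\item[(ii)] For every $k$, we have $r\le k^2+4^{D-1}+3^D$.
\item[(iii)] For fixed $D$ and leaf size, there is a tensor train with
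  $O(k^2\log N)$ parameters that approximates $\mathcal{A}$ with
  root-mean-square error at most $\sqrt{d-1}\,\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
We know that $r\le R:=2^Dk+3^D$. The condition in (i) is a rearrangement of
$R\le k^2+2D-1$, and (ii) follows from $(k-2^{D-1})^2\ge0$. For (iii), each
unfolding has $N^2$ entries, so Theorem~\ref{thm:ttsvd} applies with
$\delta=N\eps$. The cores of the resulting train hold at most
$m_1^{2D}R+(d-1)4^DR^2$ numbers, and $d-1\le\log_2N$.
\end{proof}

Under the hypothesis of Proposition~\ref{prop:variants}(ii), the same
computation with $R=2^Dk+5^D$ gives the storage estimate for all $k\ge1$, and
\eqref{eq:original} for $k\ge4,8,16$ when $D=1,2,3$.

\begin{remark}[Frobenius accuracy]\label{rem:frob}
Suppose that the rank-$k$ approximations in Definition~\ref{def:fmm} have
Frobenius error at most $\eps$. The proof of Theorem~\ref{thm:main} keeps the
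near columns exactly, so it approximates $\mH$ with the same error. Each entry of
$\mH$ is repeated at most $\#B\cdot\#P=N$ times in $\mU_\ell$. Hence $\mU_\ell$
is within $\sqrt N\eps$ of a matrix of rank at most $k+5^D$. Since
$\|\mA\|_F\ge|f(0)|\sqrt N$, Theorem~\ref{thm:ttsvd} yields a tensor train with
ranks at most $k+5^D$ and \emph{relative} Frobenius error at most
$\sqrt{d-1}\,\eps/|f(0)|$, provided $f(0)\ne0$. In
Proposition~\ref{prop:variants} the far part has $2^D$ pieces, and these errors
are multiplied by $2^{D/2}$.
\end{remark}

\begin{remark}[Other boxes and trees]
Lemma~\ref{lem:block} uses only that the boxes of a level are translates of one
another. Suppose they have sides $b_1,\dots,b_D$, with all ratios at most $\rho$.
Then $\diam W<2\rho b_i$ for every $i$, so a source is far as soon as
$|s_i|\ge(2\rho+1)b_i$ for some $i$. The proof of Theorem~\ref{thm:main} gives
$r\le k+(4\rho+3)^D$. This covers rectangular domains, any branching factor, and
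trees that bisect one coordinate at a time. If \eqref{eq:sep} is read in the
Euclidean norm, replace $\rho$ by $\rho\sqrt D$.
\end{remark}

\section{Counterexamples for small far-field rank}\label{sec:examples}

The following example shows that the additive constant in any bound of this type
must grow exponentially with $D$. For $D=2$ the kernel is a multiple of the
Laplace fundamental solution.

\begin{proposition}\label{prop:log}
Let $D\ge1$ and $\eps>0$, and put $c=\eps/\log(1+\sqrt D)$. Define $f(0)=1$ and
$f(z)=c\log|z|$ for $z\ne0$. Then $\mA$ is FMM-compressible with rank $1$ at
accuracy $\eps$, and $r\ge3^D$ for all sufficiently large $n$.
\end{proposition}

\begin{proof}
Let $S,T$ satisfy \eqref{eq:sep}. If $S$ is a single point, then $\mA_{S,T}$ has
one row. Otherwise $S$ and $T$ are disjoint, and for $x,x'\in S$ and $y\in T$,
\[
  |x-y|\le|x'-y|+\sqrt D\,\diam S\le(1+\sqrt D)\,|x'-y|.
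\]
Exchanging $x$ and $x'$, we see that any two rows of $\mA_{S,T}$ differ by at
most $\eps$ in each entry. Repeating one row gives an approximation of rank at
most $1$.

Now take the level with $m=n/2$. Consider the square submatrix of $\mH$ with
targets $(m-1)\alpha$ and sources $m\beta$, where $\alpha,\beta\in\{0,\pm1\}^D$.
Its diagonal entries are $f(-\alpha)$, independently of $m$. Its other entries
are values $f(z)$ with $m-1\le|z|\le2m\sqrt D$. As $m\to\infty$, every matrix
within $\eps$ of it therefore has the form
\[
  c\log m\,(\mathsf{J}-\mathsf{I})+O(1),
\]
where $\mathsf{J}$ is the all-ones matrix of order $3^D$. The eigenvalues of
$\mathsf{J}-\mathsf{I}$ are $3^D-1$ and $-1$, so all such matrices are invertible
for large $m$. Lemma~\ref{lem:block} gives $r\ge3^D$.
\end{proof}

A matrix that is compressible with rank $1$ is also compressible with any larger
rank. Thus \eqref{eq:original} fails for every $k\ge1$ with $k^2+2D-1<3^D$. This
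includes $k=1$ in every dimension, and gives the first range in the table of
Section~\ref{ssc:scope}.

\begin{remark}
Inequality \eqref{eq:original} also fails, in any norm, if the definition of
separation in~\cite{CRZ} is applied literally to sets, that is, as
\begin{equation}
  \dist(S,T)\ge\max(\diam S,\diam T). \label{eq:twosided}
\end{equation}
Take $D=1$ and $f(z)=\theta^{|z|}$ with $0<\theta<1$. Under \eqref{eq:twosided},
neither set has points on both sides of a point of the other, so every such block
has rank exactly $1$. For $m\ge2$, on the targets $-1,0,1$, the columns of $\mH$
with sources $-m,0,m$ are proportional to
\[
  (\theta^{-1},1,\theta),\qquad(\theta,1,\theta),\qquad(\theta,1,\theta^{-1}).
\]
These are linearly independent. For all small $\eps$ we have $k=1$ and $r\ge3$,
whereas $k^2+2D-1=2$.
\end{remark}

\section{Conclusions}

Up to repetition, an unfolding of a translation-invariant matrix is the
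interaction of one box of targets with a coarse lattice of sources. Under
Definition~\ref{def:fmm}, its $\eps$-rank therefore exceeds the far-field rank by
at most the number $5^D$ of nearby sources. This proves the boundedness theorem
of~\cite{CRZ}, with linear dependence on $k$ and storage $O(k^2\log N)$, and it
recovers the inequality stated there for all but finitely many $k$ in each
dimension. We do not know the best constant $C_D$ in $r\le k+C_D$; our results
place it between $3^D-1$ and $5^D$.

\appendix
\section{Two-sided separation does not bound the ranks}\label{apx:twosided}

We show that compressibility against an entire far field, used both here and in
the proof in~\cite{CRZ}, cannot be replaced by compressibility of the pairs in
\eqref{eq:twosided}.

\begin{proposition}
Let $D=1$. For every $\eps>0$ and $L\ge1$ there are an even function $f$ and a
grid size $n$ such that $\rank_\eps\mA_{S,T}\le2$ for all finite $S,T$ satisfying
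\eqref{eq:twosided}, but $r\ge L$.
\end{proposition}

\begin{proof}
Fix a box side $m=m_12^{\ell-1}>2L$, and let $Q$ be a large integer. Set
$f(0)=1$, and for $z\ne0$ define
\[
  f(z)=\eps\,\dist(\lambda,Q\Z)\cos(2\pi jz/m),
  \qquad\text{where }\lambda=\log_3|z|,\quad j=\lfloor\lambda/Q\rfloor.
\]
Let $S,T$ satisfy \eqref{eq:twosided}. We may assume that they are not both
single points, so that $\delta=\dist(S,T)\ge1$. On $S\times T$ we have
$\delta\le|x-y|\le3\delta$, so $\lambda$ stays in an interval of length $1$. If
this interval meets $Q\Z$, all entries of the block are at most $\eps$ in
absolute value. Otherwise $j$ is constant on the block, and the block is within
$\eps$ of a constant multiple of $\cos(2\pi j(x-y)/m)$, which has rank at most
$2$.

For $j=1,\dots,L$, let $s_j$ be a multiple of $m$ nearest to $3^{(j+1/2)Q}$, and
take $n>s_L$ of the form $m_12^{d-1}$. Then $s_j\in\Lambda$. As $Q\to\infty$,
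\[
  \mH(w,s_j)=\tfrac12\eps Q\cos(2\pi jw/m)+o(1),\qquad 0\le w<m.
\]
The $L$ cosine vectors are nonzero and mutually orthogonal, because $L<m/2$. For
large $Q$, every matrix within $\eps$ of this $m\times L$ submatrix therefore has
rank $L$. Lemma~\ref{lem:block} gives $r\ge L$.
\end{proof}

\end{document}
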